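# Empirical Gaussian Processes from Early-Stopped Runs

Claude

*Autonomous unpublished manuscript*

## Abstract

An Empirical Gaussian Process (GP) takes its prior mean and covariance from a corpus of past curves. On complete curves it recovers the true mean and covariance, whether or not the data are Gaussian. Learning curves, however, are often cut short because of the values they have shown. We ask what is learned when a fraction $p$ of the runs is always completed and the rest can be stopped at $R$ checkpoints. We prove that the worst-case bias of the limiting prior has exact order $\rho(p)^R$. The base $\rho(p)$ is an explicit conformal invariant of an ellipse, and it exceeds one for every $p<1$. This order is attained by decreasing curves in $[0,1]$ under a threshold rule. We also locate the transition to instability. If $(1-p)\log^2R\to c<\pi^4/4$, the worst-case bias vanishes and the worst-case variance inflation tends to $\sec^2(\sqrt c/\pi)$. If $c>\pi^4/4$, both diverge.

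## 1 Introduction

A GP extrapolates only as well as its prior allows, which makes it attractive to learn the prior from earlier experiments. The Empirical GP of Lin et al. (2026) does so by Gaussian maximum likelihood, using an Expectation-Maximization (EM) algorithm when the curves are incomplete. A central feature of the method is that the data need not be Gaussian. With complete curves, its target is the GP with the true mean and covariance.

Early stopping is one of the motivations for handling incomplete curves. Lin et al. simulate it by keeping 60% of their learning curves whole and truncating the others at random epochs. An actual scheduler looks at a curve before stopping it. For Gaussian data this distinction is harmless, because the stopping rule can be ignored in the likelihood (Rubin, 1976). For other data it can cause bias.

In this paper, we ask how large that bias can be when a fixed share of the runs is exempt from stopping. There is good reason to expect a bound depending only on that share. The exempt runs alone give a consistent estimate, and at every epoch the survivors dominate a fixed multiple of the whole population. We show that no such bound exists. Including the truncated curves can move the learned prior exponentially far from the truth.

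We make three contributions:

1. We determine the worst-case bias and variance inflation, up to factors independent of the numbers of epochs and checkpoints.
2. We show that the worst case occurs for bounded decreasing curves under a threshold rule, and that it appears with polynomially many curves.
3. We find the sharp threshold for the fraction of runs that can be exposed to stopping, and the exact limiting variance inflation below it.

## 2 Related Work

**Learning GP Priors.** Schwaighofer et al. (2004) estimate a nonparametric covariance by EM, and Lin et al. (2026) extend this to heterogeneous observation locations. The convergence theory of Lin et al. concerns complete sample paths.

**Early Stopping.** Domhan et al. (2015) terminate runs using extrapolated learning curves. Hyperband (Li et al., 2018) discards poor runs at geometrically spaced checkpoints. Both produce corpora whose truncation depends on the observed values.

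**Gaussian Likelihood with Missing Data.** Anderson (1957) factorizes the likelihood for nested observation patterns. The closest statistical work is that of Rotnitzky and Wypij (1994), who compute asymptotic biases with incomplete data, and Yuan (2009), who proves consistency for a class of non-Gaussian populations with linear structure. We know of no earlier determination of how the worst-case bias grows with the number of dropout times.

**Error Amplification.** Repeated least squares can diverge in dynamic programming (Tsitsiklis and Van Roy, 1996). It can also amplify errors exponentially in offline reinforcement learning (Wang et al., 2021). Section 3.4 compares those settings with ours.

**Numerical Ranges.** Our upper bounds use the theorem of Crouzeix and Palencia (2017). We also borrow three classical ideas:

- An idempotent has an elliptical numerical range (see Tso and Wu, 1999).
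- An inverse can be bounded through an analytic function that annihilates the matrix (see Nikolski, 2006).
- The Riemann map of an ellipse is explicit, by work of Schwarz (see Szegő, 1950).

We prove the forms of these three that we need.

## 3 Empirical GPs from Early-Stopped Runs

### 3.1 Preliminaries

A run is a random vector $f=(f_1,\dots,f_n)$ with finite second moments, mean $m$ and covariance $K\succ0$. It is recorded up to a random epoch $\tau\in\{1,\dots,n\}$. For $0<p<1$ and an integer $R\ge1$, call $(f,\tau)$ *$(p,R)$-admissible* if

$$\mathbb P(\tau=n\mid f)\ge p\quad\text{almost surely},$$

and $\tau$ takes at most $R$ values below $n$. This covers any rule with $R$ checkpoints from which each run is independently exempted with probability $p$.

The corpus consists of $S$ independent records. In the EM model of Lin et al., take the epochs as reference locations and set the observation noise to zero. The objective is then

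$$\sum_{i=1}^S\log\mathcal N\big(f^{(i)}_{1:\tau_i};\ \mu_{1:\tau_i},\ \Sigma_{1:\tau_i,1:\tau_i}\big).\tag{1}$$

### 3.2 Regression View

Following Anderson (1957), parametrize a Gaussian law by the regression of each coordinate on its predecessors. Then (1) splits into $n$ least squares problems, the $t$-th of which uses the runs with $\tau_i\ge t$. Almost surely, the complete runs eventually span $\mathbb R^n$ affinely. From then on, (1) has a single stationary point. It is the global maximizer and the only nonsingular fixed point of EM.

Its limit as $S\to\infty$ follows from the law of large numbers. Let $r_t$ be $f_t$ minus the affine function of $f_1,\dots,f_{t-1}$ determined by

$$\mathbb E[\mathbf 1_{\tau\ge t}\,r_t]=0,\qquad \mathbb E[\mathbf 1_{\tau\ge t}\,r_tf_s]=0\quad(s<t),\tag{2}$$

and put $v_t=\mathbb E[r_t^2\mid\tau\ge t]$. Admissibility makes these equations nonsingular and gives $v_t>0$. The estimate converges almost surely to the Gaussian law $\mathcal N(\mu,\Sigma)$ under which the $r_t$ are independent and $r_t\sim\mathcal N(0,v_t)$. We call this law the *learned prior*.

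We measure its bias and variance inflation by

$$B=\sqrt{(\mu-m)^\top K^{-1}(\mu-m)},\qquad V=\lambda_{\max}(K^{-1}\Sigma).$$

Let $B(p,R)$ and $V(p,R)$ be their suprema over all $n$ and all admissible pairs. If $\tau$ is independent of $f$, as in the experiment of Lin et al., then $(\mu,\Sigma)=(m,K)$.

### 3.3 Theoretical Results

All proofs are in Appendix A. Define

$$a=\operatorname{artanh}\sqrt{1-p},\qquad \rho=\rho(p)=\prod_{j=0}^\infty\coth^4\frac{(2j+1)\pi^2}{4a}>1.\tag{3}$$

**Proposition 1 (Exact rate).** *Let $C_p=10\rho/(1-\sqrt p)$. For all $0<p<1$ and $R\ge1$,*

$$\tfrac14(\rho^R-1)\le B(p,R)\le C_p\,\rho^R,\qquad \tfrac{15}{16}\rho^{2R}\le V(p,R)\le C_p^2\,\rho^{2R}.$$

*Moreover, every admissible pair satisfies $\Sigma\succeq p\,\big(K+(\mu-m)(\mu-m)^\top\big)$.*

Thus the learned prior can be exponentially misplaced and exponentially too wide, but its variances are always at least $p$ times the true ones. The upper bounds even allow $\tau$ to depend on unobserved values. The lower bounds need only an ordinary stopping rule.

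**Proposition 2 (Threshold rules suffice).** *Let $n=R+2$. There are thresholds $b_1,\dots,b_{n-1}$ and a law on curves $1>f_1>\dots>f_n>0$, with $K\succ0$, for which the following holds. Exempt each run independently with probability $p$, and stop every other run at the first $t<n$ with $f_t>b_t$, if there is one. Then*

$$\mu_n=\frac14-\frac{\rho^R}{32}.$$

*For each $\rho'\in(1,\rho)$ there is also a constant $C=C(p,\rho')$ such that, if $S\ge Cn^4\log n$, the maximizer of (1) has $\hat\mu_n\le\frac14-(\rho')^R/64$ with probability at least $1-1/n$.*

The last result identifies how much early stopping can be tolerated.

**Proposition 3 (Sharp threshold).** *Let $R\to\infty$ and $(1-p)\log^2R\to c\in[0,\infty)$. If $c<\pi^4/4$, then*

$$B(p,R)\to0,\qquad V(p,R)\to\sec^2\frac{\sqrt c}{\pi}.$$

*If $c>\pi^4/4$, then both quantities tend to infinity.*

**Observation Noise.** A fixed noise variance $\sigma^2$ in the model constrains the fitted covariance of the observations to dominate $\sigma^2I$. By Proposition 1, this constraint is inactive in the limit when $\sigma^2<p\,\lambda_{\min}(K)$. The learned law of the observations is then unchanged.

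### 3.4 Relation to Similar Approaches

The learned mean is a composition of weighted regressions, as in fitted value iteration. Examples in reinforcement learning can choose the features and data distribution separately at each step. Here the feature spaces are nested, and the weights decrease monotonically within $[p,1]$.

This structure changes the rate. Wielandt's inequality bounds the norm of one weighted regression by $(1+p)/(2\sqrt p)$. Multiplying these bounds certifies stability only for $1-p=O(R^{-1/2})$, whereas the true scale is $1/\log^2R$.

We instead encode all the regressions in one matrix. Its only eigenvalue is $1$, and its numerical range lies in the ellipse

$$E=\{z\in\mathbb C:\ |z|+|1-z|\le p^{-1/2}\}.$$

The number $1/\rho$ is the pseudohyperbolic distance between the foci of $E$. The Riemann map of $E$ supplies both the upper bound and the extremal curves.

The failure belongs to the estimator. When the stopping probabilities are known, inverse probability weighting (Robins et al., 1995) estimates $m$ and $K$ consistently, with weights at most $1/p$.

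## 4 Numerical Values

The table evaluates (3) for $R=48$, which corresponds to 50 epochs in Proposition 2. We report no experiments.

| Exempt fraction $p$ | $\rho(p)$ | $\rho(p)^{48}$ |
|---|---|---|
| 0.60 | 1.0107 | $1.7$ |
| 0.25 | 1.208 | $8.6\times10^3$ |
| 0.10 | 1.705 | $1.3\times10^{11}$ |

At the 60% used by Lin et al., the exponential factor is still mild. At 25%, losses confined to $[0,1]$ can produce a learned final loss below $-250$.

## 5 Conclusion

Completing a fixed share of the runs does not protect the Empirical GP from early stopping. Its worst-case error grows exponentially in the number of checkpoints, at the rate (3). The upper bounds do not otherwise depend on the number of epochs, so geometrically spaced checkpoints limit the error to a power of the curve length.

**Limitations and Future Work.** These are worst-case results, and they do not show that benchmark learning curves behave this way. They concern the likelihood maximizer, so they do not describe EM after only a few iterations. We leave open the bias at $c=\pi^4/4$, as well as non-nested observation patterns such as those produced by Bayesian optimization.

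## References

Anderson, T. W. (1957). Maximum likelihood estimates for a multivariate normal distribution when some observations are missing. *JASA* 52.

Crouzeix, M. and Palencia, C. (2017). The numerical range is a $(1+\sqrt2)$-spectral set. *SIAM J. Matrix Anal. Appl.* 38.

Domhan, T., Springenberg, J. T. and Hutter, F. (2015). Speeding up automatic hyperparameter optimization of deep neural networks by extrapolation of learning curves. *IJCAI*.

Li, L., Jamieson, K., DeSalvo, G., Rostamizadeh, A. and Talwalkar, A. (2018). Hyperband: A novel bandit-based approach to hyperparameter optimization. *JMLR* 18.

Lin, J. A., Ament, S., Tiao, L. C., Eriksson, D., Balandat, M. and Bakshy, E. (2026). Empirical Gaussian Processes. arXiv:2602.12082.

Nikolski, N. (2006). Condition numbers of large matrices, and analytic capacities. *St. Petersburg Math. J.* 17.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1995). Analysis of semiparametric regression models for repeated outcomes in the presence of missing data. *JASA* 90.

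Rotnitzky, A. and Wypij, D. (1994). A note on the bias of estimators with missing data. *Biometrics* 50.

Rubin, D. B. (1976). Inference and missing data. *Biometrika* 63.

Schwaighofer, A., Tresp, V. and Yu, K. (2004). Learning Gaussian process kernels via hierarchical Bayes. *NeurIPS*.

Szegő, G. (1950). Conformal mapping of the interior of an ellipse onto a circle. *Amer. Math. Monthly* 57.

Tsitsiklis, J. N. and Van Roy, B. (1996). Feature-based methods for large scale dynamic programming. *Machine Learning* 22.

Tso, S.-H. and Wu, P. Y. (1999). Matricial ranges of quadratic operators. *Rocky Mountain J. Math.* 29.

Wang, R., Foster, D. P. and Kakade, S. M. (2021). What are the statistical limits of offline RL with linear function approximation? *ICLR*.

Yuan, K.-H. (2009). Normal distribution based pseudo ML for missing data: With applications to mean and covariance structure analysis. *J. Multivariate Anal.* 100.

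## A Theory

Throughout, $N=p^{-1/2}=\cosh a$ and $\kappa=\sqrt{N^2-1}=\sinh a$.

### A.1 The Ellipse

For $z\in\partial E$ and $x\in[0,1]$,

$$2N|z|=\kappa^2+2\operatorname{Re}z,\qquad |z-x|\ge\frac{N-1}2.\tag{4}$$

The identity follows by squaring $|1-z|=N-|z|$. The inequality follows from $N=|z|+|1-z|\le2|z-x|+1$.

**Lemma 1.** *The formula*

$$\varphi\Big(\cos^2\frac\theta2\Big)=\prod_{j\in\mathbb Z}\tanh^2\frac{\pi(\theta+2\pi j)}{4a}\tag{5}$$

*defines a function holomorphic near $E$. It maps the interior of $E$ conformally onto the unit disc, with $\varphi(1)=0$ and $\varphi(0)=1/\rho$. Its inverse $\psi$ is continuous on the closed disc and maps the circle to $\partial E$. The Taylor coefficients of $\psi$ are real, and $\psi'(0)<0$.*

*Proof.* For $z=\cos^2(\theta/2)$ we have $|z|+|1-z|=\cosh(\operatorname{Im}\theta)$, so $E$ corresponds to $|\operatorname{Im}\theta|\le a$. The product converges locally uniformly on $|\operatorname{Im}\theta|<2a$. It is even and $2\pi$-periodic, and hence a holomorphic function of $z$.

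Every factor has modulus one when $|\operatorname{Im}\theta|=a$. The only zeros are double zeros at $\theta\in2\pi\mathbb Z$, which give one simple zero at $z=1$. By the maximum principle and Rouché's theorem, $\varphi$ is a bijection from the interior onto the disc. Carathéodory's theorem gives the boundary statement.

Setting $\theta=\pi$ gives $\varphi(0)=1/\rho$. Finally, $\varphi$ is real and positive on $[0,1)$, which gives the last two claims. ∎

### A.2 Operator View

Fix an admissible pair and work in the complex $L^2$ space of the law of $(f,\tau)$. Define

$$(Ju)(f,\tau)=u(f,n),\qquad \Pi u=\mathbb E[u\mid f].$$

Admissibility gives $\|u\|^2\ge p\|Ju\|^2$. Thus $J$ is a well-defined idempotent with $\|J\|\le N$, and $\Pi$ is the orthogonal projection onto its range.

Put $r_0=1$. By (2), the functions $e_t=\mathbf 1_{\tau\ge t}\,r_t$, $0\le t\le n$, are nonzero and pairwise orthogonal. Let $\mathcal M$ be their span, let $P$ be the orthogonal projection onto $\mathcal M$, and set

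$$F=PJ|_{\mathcal M},\qquad D=\sup_{0\ne u\in\mathcal M}\frac{\|u\|}{\|Ju\|}.$$

**Lemma 2.** *We have $B\le D$, $B\le\sqrt{1-p}\,(D+1)$ and $V\le D^2/p$. Also, $\Sigma\succeq p\big(K+(\mu-m)(\mu-m)^\top\big)$.*

*Proof.* Write a real affine function of $f$ as $\ell=\sum_{t=0}^nc_tr_t$. Its learned mean is $c_0$, and its learned variance is $v=\sum_{t\ge1}c_t^2v_t$. The function $u=\sum_tc_te_t$, which is the E-step imputation of $\ell$, satisfies

$$Ju=\ell,\qquad \mathbb Eu=c_0,\qquad \|u\|^2=c_0^2+\sum_{t\ge1}c_t^2v_t\,\mathbb P(\tau\ge t).$$

Suppose $\ell$ has true mean zero and variance one. Then $c_0^2+pv\le\|u\|^2\le D^2$. Since $u=\ell$ on $\{\tau=n\}$, Cauchy–Schwarz also gives

$$|c_0|=|\mathbb E(u-\ell)|\le\sqrt{1-p}\,(D+1).$$

Taking suprema over such $\ell$ proves the first three bounds.

If instead $c_0=0$, then $p\,\mathbb E\ell^2\le\|u\|^2\le v$. This is the matrix inequality. ∎

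**Lemma 3.** *We have $(F-I)^{R+1}=0$ and $\|J-\Pi\|\le\kappa$. The numerical range $\{\langle Fu,u\rangle:u\in\mathcal M,\ \|u\|=1\}$ lies in $E$.*

*Proof.* Split $\{0,\dots,n\}$ into maximal intervals on which the event $\{\tau\ge t\}$ is almost surely the same. There are at most $R+1$ intervals. Since $Je_s=r_s$,

$$\langle Fe_s,e_t\rangle=\mathbb E[\mathbf 1_{\tau\ge t}\,r_sr_t].$$

This vanishes for $s<t$ by (2). It equals $\langle e_s,e_t\rangle$ when $s$ and $t$ lie in the same interval. So $F-I$ is strictly block triangular, which proves the first claim.

The operator $L=J-\Pi$ satisfies $L\Pi=0$ and $\Pi L=L$. Hence $JJ^*=\Pi+LL^*$, and $1+\|L\|^2=\|J\|^2\le N^2$.

For a unit vector $u\in\mathcal M$, put $z=\langle Ju,u\rangle$ and $x=\|\Pi u\|^2$. Then

$$|z-x|^2=|\langle L(I-\Pi)u,\Pi u\rangle|^2\le\kappa^2x(1-x).$$

If $x\in\{0,1\}$, then $z=x\in E$. Otherwise Cauchy–Schwarz gives

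$$(|z|+|1-z|)^2\le\frac{|z|^2}x+\frac{|1-z|^2}{1-x}=1+\frac{|z-x|^2}{x(1-x)}\le N^2.\qquad∎$$

We use the following theorem of Crouzeix and Palencia (2017). If $G$ is holomorphic near the numerical range $W(F)$ of a square matrix $F$, then $\|G(F)\|\le(1+\sqrt2)\max_{W(F)}|G|$.

**Lemma 4.** *For $x\in[0,1)$,*

$$\|(F-xI)^{-1}\|\le(1+\sqrt2)\max_{z\in\partial E}\left|\frac{1-(\varphi(z)/\varphi(x))^{R+1}}{z-x}\right|.\tag{6}$$

*Proof.* Call the quotient $G(z)$. Its singularity at $x$ is removable. Since $\varphi(1)=0$, Lemma 3 gives $\varphi(F)^{R+1}=0$, and so $(F-xI)G(F)=I$. Now apply the cited theorem, Lemma 3 and the maximum principle. ∎

### A.3 Extremal Curves

Identify a sequence $g\in\ell^2(\mathbb Z)$ with the function $g(z)=\sum_jg[j]z^j$ on the unit circle. Integrals over the circle use normalized arc length. Set $w_t[j]=1$ for $j\ge t$ and $w_t[j]=p$ for $j<t$.

**Lemma 5.** *There are a real unit sequence $g$ and a number $\gamma>0$, depending only on $p$, such that $g_t=z^tg$ and $d_t=g_t-\rho g_{t-1}$ have the following properties.*

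1. *$\sum_jw_t[j]\,d_t[j]\,g_s[j]=0$ for $s<t$, and $\sum_jw_t[j]\,d_t[j]^2=\gamma$.*
2. *$|d_0|^2=\gamma\,(\operatorname{Re}\psi+\kappa^2/2)$ on the circle.*
3. *$|g|$ is bounded away from zero on the circle, and $g[j]\ne0$ for some $j\le0$.*

*Proof.* By Lemma 1, $(1-\psi(z))/z$ has no zeros in the closed disc and is positive at $0$. Hence $\zeta:=1-\psi=zh^2$, where $h$ is holomorphic, is continuous up to the circle, and has real coefficients. On the circle define

$$d=A\,(h-N\bar z\bar h),\qquad d^w=A\,(h-N^{-1}\bar z\bar h),\qquad g=\frac d{1-\rho\bar z},$$

with $A>0$ chosen so that $\|g\|=1$. All three have real coefficients, and $d=d_0$. The function $h$ has only nonnegative frequencies, while $\bar z\bar h$ has only negative ones. Since $pN=N^{-1}$, it follows that $d^w[j]=w_0[j]\,d[j]$.

The ellipse is invariant under $z\mapsto1-z$, so $\zeta\in\partial E$ on the circle. Put $\gamma=A^2\kappa^2/N$. Applying (4) to $\zeta$ gives

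$$d^w\bar d=A^2\big(2|\zeta|-N\zeta-N^{-1}\bar\zeta\big)=\gamma\psi,$$

$$|d|^2=A^2\big((1+N^2)|\zeta|-2N\operatorname{Re}\zeta\big)=\gamma\,(\operatorname{Re}\psi+\kappa^2/2).$$

The second identity is property 2. The first gives $\int d^w\bar d=\gamma\psi(0)=\gamma$ and

$$d^w\bar g=\frac{\gamma\,\psi(z)}{1-\rho z}.$$

Because $\psi(1/\rho)=0$, the right side is bounded and holomorphic in the disc. Therefore $\int z^kd^w\bar g=0$ for all $k\ge1$. By Parseval's identity, this proves property 1 for $t=0$. Translation gives every $t$.

By (4), $|d|^2=\gamma N|\psi|\ge\gamma N(N-1)/2$, so $|g|$ is bounded below. Finally, $g[-1]-\rho g[0]=d[-1]=-ANh(0)\ne0$. ∎

We now turn these sequences into a process. Let $n=R+2$, and draw an integer $\omega$ from the law

$$Q[j]=\frac13\Big(g_2[j]^2+g_n[j]^2+\frac1{n-1}\sum_{t=2}^ng_t[j]^2\Big).$$

For $2\le t\le n$ put $\xi_t=g_t[\omega]/\sqrt{Q[\omega]}$. Then $|\xi_2|,|\xi_n|\le\sqrt3$ and $|\xi_t|\le\sqrt{3n}$.

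Draw a sign $\varepsilon$ with $\mathbb E[\varepsilon\mid\omega]=\xi_2/4$, and an independent $U$ uniform on $[1,2]$. Define

$$T=\min(n,\max(2,\omega)),\qquad y_1=8^{-T}(1-\varepsilon\xi_2/4)\,U,\qquad y_t=\varepsilon\xi_t\quad(2\le t\le n).$$

Using an independent coin, set $\tau=n$ with probability $p$ and $\tau=T$ otherwise. Write $y_0=1$.

**Lemma 6.** *The second-moment matrix of $(y_0,\dots,y_n)$ has smallest eigenvalue bounded below by a positive constant depending only on $p$. The pair $(y,\tau)$ is $(p,R)$-admissible. For $3\le t\le n$, its residuals are $r_t=y_t-\rho y_{t-1}$, and $v_t\ge\gamma$.*

*Proof.* Let $\ell=\sum_{t=0}^nc_ty_t$, and let $\lesssim$ hide constants depending only on $p$. By property 3,

$$\mathbb P(T=2)\ge\tfrac13\sum_{j\le0}g[j]^2>0.$$

The variance contributed by $U$ on this event gives $|c_1|\lesssim\|\ell\|$, and hence $\|\ell-c_1y_1\|\lesssim\|\ell\|$. Since $\operatorname{Var}(\varepsilon\mid\omega)\ge3/4$, conditioning on $\omega$ gives

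$$\Big\|\sum_{t\ge2}c_ty_t\Big\|=\Big\|\sum_{t\ge2}c_tg_t\Big\|\lesssim\|\ell-c_1y_1\|\lesssim\|\ell\|.$$

This bounds $|c_0|$ by the triangle inequality. It also bounds $(\sum_{t\ge2}c_t^2)^{1/2}$, because $|g|$ is bounded below. The eigenvalue claim follows. Admissibility is then immediate, as $\tau\in\{2,\dots,n\}$.

For $3\le t\le n$ we have $\mathbb P(\tau\ge t\mid\omega,\varepsilon,U)=w_t[\omega]$. So, for $2\le s<t$,

$$\mathbb E[\mathbf 1_{\tau\ge t}(y_t-\rho y_{t-1})\,y_s]=\sum_jw_t[j]\,d_t[j]\,g_s[j]=0.$$

For $s=0$, the expectation is one quarter of its value for $s=2$, so it vanishes. For $s=1$, it vanishes because $\mathbb E[\varepsilon y_1\mid\omega]=0$. These are the equations (2). Lastly, $v_t=\gamma/\mathbb P(\tau\ge t)\ge\gamma$. ∎

### A.4 Proofs of the Main Results

**Proof of Proposition 1.** Since $\|Fu\|\le\|Ju\|$, Lemma 4 at $x=0$ and (4) give

$$D\le\|F^{-1}\|\le\frac{2(1+\sqrt2)(1+\rho^{R+1})}{N-1}\le\sqrt p\,C_p\,\rho^R.$$

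Lemma 2 now gives the upper bounds and the matrix inequality.

For the lower bounds, use Lemma 6. The first two coordinates are always observed, so the learned prior gives $y_2$ its true mean $1/4$ and variance $15/16$. Under that prior, $y_t=\rho y_{t-1}+r_t$ for $t\ge3$, with independent centered residuals. Hence $y_n$ has learned mean $\rho^R/4$ and learned variance at least $\frac{15}{16}\rho^{2R}$.

The true mean of $y_n$ is $\langle g_2,g_n\rangle/4\le1/4$, and its true variance is at most one. Both lower bounds follow. ∎

**Proof of Proposition 2.** Choose $\delta>0$ with $\delta\sqrt{3n}<8^{-n}/16$, and put $q_t=\frac12+\frac{n-t}{4n}$. Define

$$f_1=q_1+y_1,\qquad f_t=q_t+y_1+\delta y_t\quad(1<t<n),\qquad f_n=\frac14-\frac{y_n}8.$$

Since $y_1\in8^{-T}[\frac12,3]$ and $T\ge2$, the curves are strictly decreasing and lie in $(0,1)$.

Let $b_t=q_t+\frac7{16}8^{-t}$. If $t<T$, then $y_1\le\frac6{16}8^{-t}$, so $f_t<b_t$. If $t=T<n$, then $y_1\ge\frac8{16}8^{-t}$, so $f_t>b_t$. The threshold rule therefore ends the run at $T$.

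The map $y\mapsto f$ is affine, invertible and lower triangular, so it commutes with maximizing (1). The learned mean $\rho^R/4$ of $y_n$ gives the formula for $\mu_n$.

For the finite-sample claim, fix a small $\eta>0$. All products $y_sy_{s'}$ are bounded by $3n$ in absolute value. Suppose $S\ge C_\eta n^4\log n$. By Hoeffding's inequality and a union bound, with probability at least $1-1/n$, every sample mean of $\mathbf 1_{\tau\ge t}\,y_sy_{s'}$ is within $\eta/n$ of its expectation.

On this event, each sample Gram matrix is within $\eta$ of its expectation in operator norm. For small $\eta$, Lemma 6 and admissibility bound its inverse in terms of $p$ alone. For $t\ge3$, the sample inner product of $r_t$ with each regressor is at most $(1+\rho)\eta/n$ in absolute value. The regression coefficients therefore have $\ell^1$ error at most $C'\eta$, where $C'$ depends only on $p$.

Let $\nu_t$ be the fitted mean of $y_t$. We have $\nu_0=1$, $|\nu_1|\le1$ and $\nu_2\ge1/8$. If $\nu_2\le\dots\le\nu_{t-1}$, then $|\nu_s|\le8\nu_{t-1}$ for all $s<t$, and so

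$$\nu_t\ge(\rho-8C'\eta)\,\nu_{t-1}.$$

Choose $\eta$ small enough that $\rho-8C'\eta\ge\rho'$. Induction gives $\nu_n\ge(\rho')^R/8$, as required. ∎

**Proof of Proposition 3.** Put $\beta=\sqrt c$. Then $a\to0$, $\kappa\to0$ and $a\log R\to\beta$.

*Above the threshold.* The first factor in (3) gives $\log\rho\ge8e^{-\pi^2/(2a)}$. If $\beta>\pi^2/2$, then $R\log\rho\to\infty$, and Proposition 1 applies.

*Upper bounds below the threshold.* Let $\beta<\pi^2/2$. Fix $\theta_0\in(2\beta/\pi,\pi)$ and $0<x_1<x_0:=\cos^2(\theta_0/2)$. With $\eta=e^{-\pi\theta_0/(2a)}$,

$$R\eta=\exp\Big(-\frac{\pi\theta_0/2-\beta+o(1)}a\Big)=o(a^2).$$

Write points of $E$ as $z=\cos^2(\theta/2)$, with $0\le\operatorname{Re}\theta\le\pi$ and $|\operatorname{Im}\theta|\le a$. When $\operatorname{Re}\theta\ge\theta_0$, the product (5) gives $\varphi(z)=1+O(\eta)$ uniformly. In particular, this holds at every $x\in[0,x_1]$. For such $x$, we bound the quotient in (6) on two parts of $\partial E$.

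- If $\operatorname{Re}\theta\ge\theta_0$, the numerator is $O(R\eta)$. By (4), the denominator has modulus at least $(N-1)/2\ge a^2/4$.
- If $\operatorname{Re}\theta<\theta_0$, the numerator has modulus at most $2+o(1)$. The denominator has real part at least $x_0-x_1-o(1)$.

Thus $\|(F-xI)^{-1}\|=O(1)$, uniformly over $x\in[0,x_1]$ and over admissible pairs.

The positive semidefinite operator $H=P\Pi|_{\mathcal M}$ satisfies $\|F-H\|\le\kappa$ by Lemma 3. An eigenvalue $x\le x_1$ of $H$ would force $\|(F-xI)^{-1}\|\ge1/\kappa$, which is impossible for large $R$. Hence, for $u\in\mathcal M$,

$$\|Ju\|\ge\|\Pi u\|-\kappa\|u\|\ge(\sqrt{x_1}-\kappa)\|u\|.$$

Letting $x_1\uparrow x_0$ and $\theta_0\downarrow2\beta/\pi$ gives $D\le\sec(\beta/\pi)+o(1)$ uniformly. By Lemma 2, $B(p,R)\to0$ and $\limsup V(p,R)\le\sec^2(\beta/\pi)$.

*Lower bound below the threshold.* Taking $\tau=n$ shows that $V(p,R)\ge1$, which settles the case $\beta=0$. Otherwise fix $0<\theta<2\beta/\pi$ and put $s=\varphi(\cos^2(\theta/2))$. By (5),

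$$0<s\le\tanh\frac{\pi\theta}{4a}\le1-e^{-\pi\theta/(2a)},$$

so $s^R\to0$.

For the process of Lemma 6, consider $\ell=\sum_{j=0}^{R-1}s^jr_{j+3}$. Its learned variance is at least $\gamma(1-s^{2R})/(1-s^2)$. By Lemma 5 and the Poisson formula, its true variance is at most

$$\mathbb E\ell^2=\int\left|\frac{1-(sz)^R}{1-sz}\right|^2|d_0|^2\le\frac{\gamma\,(1+s^R)^2}{1-s^2}\Big(\psi(s)+\frac{\kappa^2}2\Big).$$

Since $\psi(s)=\cos^2(\theta/2)$, we obtain $\liminf V(p,R)\ge\sec^2(\theta/2)$. Letting $\theta\uparrow2\beta/\pi$ completes the proof. ∎
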